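# The Price of Norm Penalties: Exact Sup-Norm Rates for Sparse Additive Models and the Limits of SPARKLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual bandit algorithms that eliminate arms need reward estimates that are accurate at every covariate value. For sparse additive rewards of smoothness $m$, Wang, Zhang, and Zhang (2025) bound the sup-norm error of the doubly penalized estimator by $n^{-\frac{2m-1}{4m+2}}$. They ask whether it can reach the low-dimensional rate, whose exponent is $\frac{2m-1}{4m}$. We show that it cannot, even if an oracle tunes it after seeing the data and the true function. We then determine the best rate, including logarithmic factors, for least squares with any monotone penalty on the empirical and RKHS norms of the components. The exponent is $\frac{2m-1}{4m+2}$ for convex penalties and $\frac{2m-1}{4m+1}$ for arbitrary ones, while the minimax exponent remains $\frac{2m-1}{4m}$. Convex penalties incur the full loss once there are $n^{1/(4m+2)}$ covariates. As a consequence, no retuning of SPARKLE that keeps its accuracy guarantee can narrow the gap between its regret bounds.

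## 1. Introduction

Many personalization systems learn by elimination. They estimate the reward of each action as a function of user covariates, and they stop offering an action wherever it looks clearly inferior. An eliminated action does not return, so the estimates must be reliable for small groups of users as well as on average. The relevant error is the sup-norm error.

With many covariates, a standard approach is to fit a sparse additive model by penalized least squares. The doubly penalized estimator charges each component for its empirical norm and for its norm in a reproducing kernel Hilbert space (RKHS). Wang, Zhang, and Zhang (2025), henceforth WZZ, build their bandit algorithm SPARKLE on this estimator. Their Theorem 1 states a sup-norm rate of $n^{-(2m-1)/(4m+2)}$, and this rate determines the exponent in their regret bound.

Their proof interpolates between an $L_2$ bound and an RKHS-norm bound. For a single covariate that argument is wasteful, because an undersmoothed kernel ridge estimator attains the faster rate $(\log n/n)^{(2m-1)/(4m)}$. The first open problem in WZZ asks whether the doubly penalized estimator admits the same improvement, which would strengthen the regret analysis. We answer this question and identify the obstruction.

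### 1.1. Main Contributions

**1.1.1. Limits of Double Penalization.** We construct a function of one covariate that the doubly penalized estimator misses by order $n^{-(2m-1)/(4m+2)}$. With probability close to one, this happens for all values of the two tuning parameters simultaneously. The covariates are independent and uniform, so collinearity and irregular supports play no role.

**1.1.2. Exact Rates for All Norm Penalties.** We allow the penalty to be any nondecreasing function of the $2d$ component norms. It need not be separable or symmetric. The best attainable rates are as follows.

| Estimators | Best sup-norm rate | Attained by | Exponent at $m=5/2$ |
|---|---|---|---|
| Convex norm penalties | $n^{-\frac{2m-1}{4m+2}}$ | double penalization | $1/3$ |
| All norm penalties | $(\sqrt{\log n}/n)^{\frac{2m-1}{4m+1}}$ | best-subset kernel ridge | $4/11$ |
| All estimators | $(\log n/n)^{\frac{2m-1}{4m}}$ | sup-norm thresholding | $2/5$ |

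The first two lower bounds are the main results. In $L_2$ there is no such hierarchy, since double penalization is already minimax optimal.

The main technical difficulty is that an arbitrary penalty gives no oracle inequality and no bound on the sparsity or smoothness of the fit. Moreover, each coordinate alone can interpolate the data. We show that every fitted component is an ordered smoother of the common residual, and that this prevents the components of an accurate fit from canceling one another.

**1.1.3. Consequence for Regret.** In the range of margin parameters where WZZ give both upper and lower regret bounds, every tuning of SPARKLE that retains uniform accuracy incurs regret with at least the exponent of their upper bound.

### 1.2. Related Literature

Penalties built from componentwise norms appear in Lin and Zhang (2006), Meier et al. (2009), Koltchinskii and Yuan (2010), Raskutti et al. (2012), and Tan and Zhang (2019). Their rate theory concerns $L_2$ error. Our upper bound for double penalization follows their basic-inequality argument and the interpolation step of WZZ. We include it for completeness.

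The univariate minimax sup-norm rate is classical (Donoho et al. 1995), and Tuo and Zou (2024) show that kernel ridge regression attains it. The third row of the table is a routine extension. Gregory et al. (2021) obtain sup-norm guarantees for a prespecified additive component by debiasing, which takes them outside the class studied here. Cai et al. (2007) find a logarithmic conflict between global and local risks in one dimension.

The denominator $4m+1$ is familiar from nonparametric testing (Ingster 1993) and from detection of sparse additive signals (Gayraud and Ingster 2012, Kotekal and Gao 2023). We borrow the variance-inflation device of that literature. Our hard signal is easy to detect, however, so testing lower bounds do not apply to it directly.

Lower bounds for classes of penalized estimators are known for prediction in sparse linear models (Zhang et al. 2017, Bellec 2018). In fixed dimension, the preprint arXiv:2612.09358 proves sup-norm suboptimality of ridge polynomial sieves and repairs it by Sobolev regularization. In our setting no such choice of penalty suffices. The notion of an ordered smoother is due to Kneip (1994).

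Throughout, $L=\log n$, and $\langle v,z\rangle=n^{-1}\sum_i v_iz_i$ has norm $\|\cdot\|_n$. Inside these expressions a function stands for its vector of values at the design. Constants $c,C>0$ do not depend on $n$ or $d$, and $n$ is sufficiently large. A bound holds *with overwhelming probability* (w.o.p.) if, for every fixed $D$, it holds with probability at least $1-n^{-D}$, with constants depending on $D$.

Section 2 defines the model and the estimators. Section 3 states the rates, and Section 4 develops the lower-bound argument. Section 5 treats regret, and Section 6 concludes. Proofs are in the e-companion.

## 2. Problem Formulation

### 2.1. Sparse Additive Model

We observe
$$y_i=f^*(X_{i1},\ldots,X_{id})+\varepsilon_i,\qquad i=1,\ldots,n.$$
The $X_{ij}$ are uniform on $[0,1]$, the $\varepsilon_i$ are standard normal, and all are independent. Write $X_j$ for the $j$th column of the design.

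Fix $m>3/2$ and a stationary kernel whose Fourier transform is comparable to $(1+\omega^2)^{-m}$, such as a Matérn kernel. Its RKHS on $[0,1]$ is the Sobolev space of order $m$, with an equivalent norm. Let $\mathcal H$ be the subspace of functions with integral zero, and let $\Psi$ be its reproducing kernel. Define
$$\mathcal F_s=\Big\{\sum_{j=1}^d f_j(x_j):\ f_j\in\mathcal H,\ \|f_j\|_{\mathcal H}\le1,\ \text{at most } s \text{ of the } f_j \text{ are nonzero}\Big\}.$$
We fix $s\ge1$ and $A\ge1$ and assume $d\le n^A$.

This model satisfies Assumptions 1–4 of WZZ. Centering is the convention of Raskutti et al. (2012). Some such convention is needed for the compatibility condition of WZZ, which the components $f_1=1$, $f_2=-1$ would violate.

### 2.2. Norm-Penalized Estimation

**Definition 1.** A *norm penalty* has the form
$$\mathsf P(f)=P\big(\|f_1\|_n,\|f_1\|_{\mathcal H},\ldots,\|f_d\|_n,\|f_d\|_{\mathcal H}\big),$$
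where $P:[0,\infty)^{2d}\to[0,\infty]$ is nondecreasing in each argument and finite at zero. It may depend on the design but not on $y$. It is *convex* if $P$ is convex. A *fit* to $y$ is any minimizer of
$$\Big\|y-\sum_jf_j\Big\|_n^2+\mathsf P(f)\quad\text{over } f_1,\ldots,f_d\in\mathcal H. \tag{1}$$
A *norm-penalized estimator* is a measurable rule that returns a fit for every $y$.

The doubly penalized estimator uses
$$\mathsf P_{\rho,\lambda}(f)=\sum_j\big(\rho\|f_j\|_{\mathcal H}+\lambda\|f_j\|_n\big).$$
Definition 1 also covers multiple kernel learning, its elastic-net versions, folded-concave group penalties, norm constraints, and best-subset selection.

Bandit algorithms need polynomially small failure probabilities. We therefore measure an estimator by
$$\operatorname{err}(\hat f)=\inf\Big\{t:\ \sup_{f^*\in\mathcal F_s}\mathbb P\big(\|\hat f-f^*\|_\infty>t\big)\le 1/n\Big\}.$$
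Let $\mathcal R_{\rm cvx}$, $\mathcal R_{\rm pen}$, and $\mathcal R_{\rm all}$ be the infima of $\operatorname{err}$ over convex norm-penalized estimators, all norm-penalized estimators, and all estimators.

## 3. Rate Analysis of Norm-Penalized Estimators

**Theorem 1.** *If $n^{1/(4m+2)}\le d\le n^A$, then*
$$\mathcal R_{\rm cvx}\asymp n^{-\frac{2m-1}{4m+2}},\qquad \mathcal R_{\rm pen}\asymp\Big(\frac{\sqrt{\log n}}{n}\Big)^{\frac{2m-1}{4m+1}},\qquad \mathcal R_{\rm all}\asymp\Big(\frac{\log n}{n}\Big)^{\frac{2m-1}{4m}}.$$

With $\beta=m-1/2$, the three exponents equal $\beta/(2\beta+D)$ for $D=2$, $3/2$, and $1$. A convex norm penalty thus pays as if each component had two arguments.

The next result shows that the threshold on $d$ is sharp for convex penalties, up to a logarithmic factor. For $m=5/2$, the value used in the experiments of WZZ, the threshold is $n^{1/12}$.

**Theorem 2.** *If $\log n\le d\le n^{1/(4m+2)}$, then*
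$$c\,(d^2/n)^{\frac{2m-1}{4m}}\le\mathcal R_{\rm cvx}\le C\,(d^2\log n/n)^{\frac{2m-1}{4m}}.$$

For double penalization, the lower bound survives every method of tuning.

**Theorem 3.** *Let $n\le d\le n^A$ and $\delta>0$. There are a constant $c>0$ and, for every large $n$, a function $f^*\in\mathcal F_1$ with the following property. With probability at least $1-\delta$, for all $\rho,\lambda\ge0$ simultaneously, every fit with penalty $\mathsf P_{\rho,\lambda}$ satisfies*
$$\|\hat f-f^*\|_\infty\ge c\,n^{-\frac{2m-1}{4m+2}}.$$

This answers the question of WZZ in the negative. Their choice $\lambda\asymp n^{-m/(2m+1)}$, $\rho\asymp\lambda^2$ already gives the best possible order.

## 4. Analysis of Hard Instances

### 4.1. Spikes

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. For an integer $k$, set
$$\phi_u(x)=\sqrt k\,\psi(kx-u+1),\qquad u=1,\ldots,k.$$
These functions are orthonormal and have disjoint supports. By scaling and interpolation between integer Sobolev norms,
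$$\|g\|_{\mathcal H}\le Ck^m\|g\|_2\quad\text{on their span}. \tag{2}$$

Fix $\eta\in(0,1/12]$ and suppose that
$$n^{1/(2m+1)}\le k\le 2(n/L^2)^{1/(2m)}. \tag{3}$$
The *spikes* are the functions $f_{j,u}(x)=b\,\phi_u(x_j)$. We use the parameters
$$b=c_0k^{-m},\qquad a=b\sqrt k,\qquad \kappa=\lceil\eta k\rceil,\qquad w=\sqrt{\kappa/n},\qquad p=\lceil na\rceil .$$
Here $c_0\le\eta^{3/2}/60$ is small enough that all spikes lie in $\mathcal F_1$. A spike has $L_2$ norm $b$ and height of order $a$, and $w$ is the size of the noise in $\kappa$ dimensions. From (3),
$$b\le \frac w{20},\quad \frac{60a}{w}\le\eta k^{-m}\sqrt n,\quad \kappa\le p\le \frac n{L^2},\quad \sqrt{L/n}=o(b),\quad (aL)^{3/2}=o(b). \tag{4}$$
The last relation uses $m>3/2$, since $a^{3/2}/b\le k^{3/4-m/2}$.

A fit to $y=f_{j,u}+\varepsilon$ *recovers* the spike if $\|\hat f-f_{j,u}\|_\infty\le a/100$.

### 4.2. Structure of the Fits

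Let $K_j=n^{-1}(\Psi(X_{ij},X_{i'j}))_{i,i'}$, which is positive definite almost surely. Let $Q_{j,\ell}$ be the orthogonal projection onto its $\ell$ leading eigenvectors, with ties broken using $X_j$ only.

**Lemma 1 (Ordered Smoothers).** *If a fit has residual $r=y-\hat f\ne0$, then at the design points*
$$\hat f_j=G_jr,\qquad G_j=\sum_{\ell=1}^n c_{j\ell}Q_{j,\ell},\qquad c_{j\ell}\ge0 .$$

The coefficients depend on the data and on the penalty. The following event involves only the projections, so it serves all penalties at once.

**Lemma 2 (Event $\mathcal E$).** *W.o.p., the following hold for all $j\ne j'$, $\ell\le n$, and $u\le k$.*

- *(E1) $\|Q_{j',p}Q_{j,p}\|_{\rm op}\le C\sqrt{aL}$ and $\|Q_{j',p}Q_{j,\ell}\varepsilon\|_n\le C\sqrt{aL}\,\|Q_{j,\ell}\varepsilon\|_n$.*
- *(E2) If $\ell\ge\kappa$, then $0.9\sqrt{\ell/n}\le\|Q_{j,\ell}\varepsilon\|_n\le1.1\sqrt{\ell/n}$.*
- *(E3) The vector $\phi=\phi_u(X_j)$ satisfies $0.9\le\|\phi\|_n^2\le1.1$, $\ n^{-1}\sum_i|\phi_i|\le2/\sqrt k$, and $|\langle\phi,Q_{j,\ell}\varepsilon\rangle|\le C\sqrt{L/n}$.*

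Call $(j,u)$ *typical* if $\|Q_{j,\kappa}\phi_u(X_j)\|_n^2\le0.4$. The $k$ vectors $\phi_u(X_j)$ are orthogonal, so on $\mathcal E$ these squared norms sum to at most $1.1\kappa$. Hence, for each $j$, at most $3\eta k$ locations are atypical.

### 4.3. Recovering a Spike Requires Fitting Noise

Say that a fit *loads* coordinate $j$ if $\|Q_{j,\kappa}\hat f\|_n\ge w/10$.

**Proposition 1 (Few Loaded Coordinates).** *On $\mathcal E$, let $f^*$ be zero or a spike. Every fit to $f^*+\varepsilon$ with $\|\hat f-f^*\|_\infty\le a$ loads at most $60a/w$ coordinates.*

**Proposition 2 (Noise Is Fitted).** *On $\mathcal E$, every fit that recovers a typical spike $f_{j,u}$ satisfies*
$$\|Q_{j,\kappa}(\hat f-\varepsilon)\|_n\le w/5 .$$

A successful fit must therefore reproduce the noise on coordinate $j$ and suppress it on most other coordinates. Under a convex penalty, adding the spike moves the fitted values by at most about $b$. Since $b$ is much smaller than $w$, the spike cannot single out its own coordinate. The next proposition makes this precise. We call a fit to $y=\varepsilon$ a *null fit*.

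**Proposition 3 (Counting Recoverable Spikes).** *On $\mathcal E$, consider a family of convex norm penalties, each having a null fit. Suppose that the null fits with $\|\cdot\|_n\le a$ can be divided into $N$ classes of $\|\cdot\|_n$-diameter at most $w/10$. Then the fraction of the $dk$ spikes recovered by some member of the family is at most*
$$3\eta+\frac{60Na}{wd}.$$

A nonconvex fit can jump, so this argument does not apply to it. Instead we compare adding the spike with inflating the noise on coordinate $j$ by a factor $1+3b^2/w^2$. Every penalty must respond to the second perturbation if it responds to the first. The inflation cannot be detected reliably when $b^2$ is a small multiple of $\sqrt{kL}/n$.

The three rates in Theorem 1 thus correspond to the thresholds $b^2\asymp k/n$, $\ b^2\asymp\sqrt{kL}/n$, and $b^2\asymp L/n$.

## 5. Regret Analysis

Consider SPARKLE with two arms, uniform covariates, standard normal noise, horizon $T$, and $T\le d\le T^A$. In epoch $q$ it randomizes uniformly among the arms that survive at the current covariate. It then fits each arm on the data from that epoch. An arm is eliminated at $x$ if its estimate trails the other by more than $\epsilon_q$.

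A *tuning* consists of deterministic epoch lengths $\tau_q$, deterministic tolerances $\epsilon_q$, and any rule for choosing $(\rho,\lambda)$ from the data of the epoch. Call a tuning *accurate* on an instance if the following holds with probability at least $3/4$: in every epoch $q$ before the last, each estimate is within $\epsilon_q/8$ of its target wherever that arm survives. This is a weak form of Proposition 5 of WZZ, on which their regret proof rests.

**Theorem 4.** *Let $0<\alpha\le1/m$ or $\alpha=1$. For large $T$ there is an instance $I_\alpha$ that satisfies Assumptions 1–8 of WZZ with margin parameter $\alpha$ and has the following property. If a tuning is accurate on $I_\alpha$ and on all instances whose two arms share a reward function in $\mathcal F_1$, then its expected regret on $I_\alpha$ is at least*
$$c\,T^{1-\frac{(2m-1)(1+\alpha)}{4m+2}}.$$

Instances with identical arms also satisfy those assumptions. The exponent above is the one in Theorem 2 of WZZ, and $\alpha m\le1$ is the range of their lower bound. A sharper uniform error bound for the doubly penalized estimator therefore cannot narrow their gap. Theorem 4 concerns this algorithm and is not a minimax lower bound over all policies.

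## 6. Conclusion

Double penalization has the best sup-norm rate among convex norm penalties, and that rate is polynomially slower than the minimax rate. Dropping convexity recovers only part of the loss. Reaching the minimax rate requires a procedure that responds to how concentrated a component is, which its two Hilbert norms do not reveal.

Our lower bounds apply to every model class that contains the one in Section 2. The matching upper bounds are proved only for uniform design, fixed sparsity, and polynomial dimension. The nonconvex lower bound concerns global minimizers. Extensions to local minimizers, to refitting after selection, and to growing sparsity remain open.

---

# E-Companion: Technical Proofs

## EC.1. Preliminaries

We use the following standard results.

- **(T1)** (Tropp 2012, Theorem 1.6.) Let $Z_i$ be independent centered $M\times M$ matrices with $\|Z_i\|\le R$. If $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $v$, then $\mathbb P(\|\sum Z_i\|\ge t)\le2M\exp(-t^2/(2v+2Rt/3))$.
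- **(T2)** (Pinelis 1994, Theorem 3.5.) Independent centered vectors in a Hilbert space with $\|Z_i\|\le R_i$ satisfy $\mathbb P(\|\sum Z_i\|\ge t)\le2\exp(-t^2/(2\sum R_i^2))$.
- **(T3)** (Laurent and Massart 2000, Lemma 1.) If $0\preceq H\preceq I$, then $|\varepsilon^\top H\varepsilon-\operatorname{tr}H|\le2\sqrt{t\operatorname{tr}H}+2t$ with probability at least $1-2e^{-t}$.
- **(T4)** (Boucheron et al. 2013, Theorem 6.12.) Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be a function of all but the $i$th. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp(-t^2/(2\mathbb EZ+2t/3))$.
- **(T5)** (Data processing.) For every event $B$, $\ \mathbb P_1(B)\le(\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2)/\log(1/\mathbb P_0(B))$.

In this section $p$ is any number in $[1,n/L^2]$. Define
$$\|g\|_{(p)}^2=\|g\|_2^2+p^{-2m}\|g\|_{\mathcal H}^2 .$$
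The Gagliardo–Nirenberg inequality $\|g\|_\infty\le C\|g\|_2^{1-1/(2m)}\|g\|_{\mathcal H}^{1/(2m)}$ gives
$$\|g\|_\infty\le C\sqrt p\,\|g\|_{(p)}. \tag{EC.1}$$

**Lemma EC.1.** *(a) W.o.p., for all $j,j'$ and all $g,h\in\mathcal H$,*
$$\Big|\langle g(X_j),h(X_{j'})\rangle-\mathbb I\{j=j'\}\int gh\Big|\le C\sqrt{pL/n}\,\|g\|_{(p)}\|h\|_{(p)} .$$
*(b) If $z\in\mathbb R^n$ is independent of $X_j$, then w.o.p. $|\langle z,h(X_j)\rangle|\le C\sqrt{pL/n}\,\|z\|_n\|h\|_{(p)}$ for all $h\in\mathcal H$.*

*Proof.* Let $\chi(x)$ represent evaluation at $x$ in $(\mathcal H,\|\cdot\|_{(p)})$. Then $\|\chi(x)\|_{(p)}^2\le Cp$ by (EC.1). For uniform $X$ we have $\mathbb E\chi(X)=0$ and $\mathbb E[\chi(X)\otimes\chi(X)]\preceq I$. Part (b) is (T2) applied to $z_i\chi(X_{ij})$, conditionally on $z$.

For (a), functions in $\mathcal H$ are Lipschitz, so $\|\chi(x)-\chi(x')\|_{(p)}\le Cp^m|x-x'|$. Hence $\chi$ stays within $n^{-2}$ of a subspace of dimension $n^{O(1)}$. We replace $\chi$ by its projection onto that subspace, at negligible cost. The centered versions of $\chi(X_{ij})\otimes\chi(X_{ij'})$ then satisfy (T1) with $R=Cp$ and $v=Cnp$. A union bound over $j,j'$ finishes the proof. ∎

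## EC.2. Proof of Lemma 1

If $\hat f_j$ vanishes on the design, take $G_j=0$. Otherwise, hold the other components fixed. Since the penalty is monotone, $\hat f_j$ minimizes the squared loss over
$$\{g\in\mathcal H:\ \|g\|_n^2\le\|\hat f_j\|_n^2,\ \|g\|_{\mathcal H}^2\le\|\hat f_j\|_{\mathcal H}^2\}.$$
This is a convex program, and $g=0$ is strictly feasible. There are therefore multipliers $\mu,\nu\ge0$ with
$$\langle r,g\rangle=\mu\langle\hat f_j,g\rangle+\nu\langle\hat f_j,g\rangle_{\mathcal H}\quad\text{for all } g\in\mathcal H .$$
Taking $g=\Psi(\cdot,X_{ij})$ gives $K_jr=(\mu K_j+\nu I)\hat f_j$. Since $r\ne0$, the multipliers are not both zero. Thus $G_j=K_j(\mu K_j+\nu I)^{-1}$. The function $\sigma\mapsto\sigma/(\mu\sigma+\nu)$ is nonnegative and nondecreasing, which gives the stated form. ∎

## EC.3. Proof of Lemma 2

Property (E2) follows from (T3), because $\kappa/L\to\infty$. The first two bounds in (E3) follow from the scalar Bernstein inequality, because $n/(kL)\to\infty$. The third is a Gaussian tail bound given the design.

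For (E1), consider the span of $p$ bumps of width $1/p$. By (2) and Lemma EC.1(a), every $g$ in this span satisfies
$$\|g\|_n^2\ge\|g\|_2^2/2\ge cp^{-2m}\|g\|_{\mathcal H}^2 .$$
The minimum-norm interpolant of a vector $z$ has squared RKHS norm $\langle z,K_j^{-1}z\rangle$. By the Courant–Fischer theorem, the $p$th eigenvalue of $K_j$ is therefore at least $cp^{-2m}$.

Consequently, each $z$ in the range of $Q_{j,p}$ equals $g(X_j)$ for some $g$ with $\|g\|_{\mathcal H}\le Cp^m\|z\|_n$. Lemma EC.1(a) gives $\|g\|_2^2\le\|z\|_n^2+o(1)\|g\|_{(p)}^2$, so $\|g\|_{(p)}\le C\|z\|_n$.

Since $p/n\le2a$, the first bound in (E1) now follows from Lemma EC.1(a). The second follows from part (b), because $Q_{j,\ell}\varepsilon$ is independent of $X_{j'}$. All union bounds involve polynomially many events. ∎

## EC.4. Proof of Proposition 1

Write $e=\hat f-f^*=\sum_je_j$. The oscillation of an additive function on the cube is the sum of the oscillations of its components. Each $e_j$ has integral zero, so
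$$\sum_j\|e_j\|_\infty\le2\|e\|_\infty,\qquad \sum_j\|\hat f_j\|_n\le1.1b+2a\le3a. \tag{EC.2}$$

The residual is $r=\varepsilon-e$, and $\|e\|_n\le a=o(\sqrt{p/n})$. By (E1) and (E2), for $\ell\ge p$ and $j'\ne j$,
$$\tfrac12\sqrt{\ell/n}\le\|Q_{j,\ell}r\|_n\le2\sqrt{\ell/n},\qquad \|Q_{j',p}Q_{j,\ell}r\|_n\le C\sqrt{aL}\sqrt{\ell/n}. \tag{EC.3}$$
The second bound uses $a\le\sqrt a\sqrt{\ell/n}$. In particular $r\ne0$, and Lemma 1 applies.

Let $\gamma_{j\ell}=\sum_{i\ge\ell}c_{ji}$ be the $\ell$th eigenvalue of $G_j$. Since $\|\hat f_j\|_n\ge\gamma_{j\ell}\|Q_{j,\ell}r\|_n$,
$$\gamma_{j\ell}\le2\sqrt{n/\ell}\,\|\hat f_j\|_n\qquad(\ell\ge p). \tag{EC.4}$$
Summation by parts yields
$$\sum_{\ell\ge p}c_{j\ell}\sqrt{\ell/n}\le\gamma_{jp}\sqrt{p/n}+\sum_{\ell>p}\frac{\gamma_{j\ell}}{\sqrt{\ell n}}\le CL\|\hat f_j\|_n .$$

Set $z_j=\sum_{\ell\ge p}c_{j\ell}Q_{j,\ell}r$. By (EC.3),
$$\|z_j\|_n\le CL\|\hat f_j\|_n,\qquad \|Q_{j',p}z_j\|_n\le CL^{3/2}\sqrt a\,\|\hat f_j\|_n .$$
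The remainder $\hat f_j-z_j$ lies in the range of $Q_{j,p}$ and has norm at most $CL\|\hat f_j\|_n$. Applying (E1) to it, we obtain
$$\|Q_{j',p}\hat f_j\|_n\le CL^{3/2}\sqrt a\,\|\hat f_j\|_n .$$
Sum over the other coordinates and use (EC.2) and (4). For every $j$,
$$\|Q_{j,p}(\hat f-\hat f_j)\|_n\le C(aL)^{3/2}=o(b). \tag{EC.5}$$

Since $\kappa\le p$, each loaded coordinate has $\|\hat f_j\|_n\ge w/10-o(b)\ge w/20$. By (EC.2), there are at most $60a/w$ of them. ∎

## EC.5. Proof of Proposition 2

The bounds of Section EC.4 apply. Put $\phi=\phi_u(X_j)$, $h=\hat f-\hat f_j$, and $\Gamma=G_j(I+G_j)^{-1}$. From $\hat f_j=G_jr$,
$$\hat f_j=\Gamma(y-h),\qquad r=(I-\Gamma)(y-h).$$

The eigenvalues of $\Gamma$ are nonincreasing and lie in $[0,1]$. Hence $\Gamma$ is a combination of the $Q_{j,\ell}$ with nonnegative weights of total at most one. By (E3) and (4), $\langle\phi,\Gamma\varepsilon\rangle=o(b)$. By (EC.2), (EC.4), and (EC.5),
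$$\|\Gamma h\|_n\le\|Q_{j,p}h\|_n+\gamma_{jp}\|h\|_n\le o(b)+18a^{3/2}=o(b).$$
Therefore
$$\langle\phi,f_{j,u}-\hat f_j\rangle=b\,\langle\phi,(I-\Gamma)\phi\rangle+o(b).$$

By recovery, (EC.2), and (E3), the left side is at most $(2/\sqrt k)(2a/100)=0.04b$. Let $t$ be the eigenvalue of $I-\Gamma$ at index $\kappa$. These eigenvalues are nondecreasing and $(j,u)$ is typical, so
$$\langle\phi,(I-\Gamma)\phi\rangle\ge t\,\|(I-Q_{j,\kappa})\phi\|_n^2\ge t/2 .$$
Thus $t\le0.1$. It follows from (E2) and (EC.5) that
$$\|Q_{j,\kappa}r\|_n\le t\,\|Q_{j,\kappa}(y-h)\|_n\le0.1\,(1.1w+1.2b).$$
Finally, $\hat f-\varepsilon=f_{j,u}-r$, and $1.1b+0.1(1.1w+1.2b)\le w/5$ because $b\le w/20$. ∎

## EC.6. Proof of Proposition 3

For a convex penalty, a fit satisfies $2\langle y-\hat f,f-\hat f\rangle\le\mathsf P(f)-\mathsf P(\hat f)$ for every $f$. Adding two such inequalities shows that fits to $y$ and $y'$ obey
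$$\|\hat f-\hat f'\|_n\le\|y-y'\|_n .$$
A fit that recovers a spike is therefore within $1.1b\le0.06w$ of the null fit for the same penalty. That null fit has norm at most $a/100+2.2b\le a$, so it belongs to one of the $N$ classes.

Fix a class that arises in this way, and fix one recovering fit $\hat f'$ associated with it. Let $\hat f$ be any fit associated with the class that recovers a typical spike $f_{j,u}$. Then $\|\hat f-\hat f'\|_n\le0.22w$. Proposition 2 and (E2) give $\|Q_{j,\kappa}\hat f\|_n\ge0.7w$, so $\hat f'$ loads $j$.

By Proposition 1 applied to $\hat f'$, the class accounts for at most $60a/w$ coordinates. Sum over the classes and add the fraction $3\eta$ of atypical spikes. ∎

## EC.7. Proof of the Lower Bounds in Theorems 1 and 2

**Convex penalties.** Take $\eta=1/12$ and
$$k=\big\lceil\max\{n^{1/(2m+1)},(n/d^2)^{1/(2m)}\}\big\rceil .$$
Condition (3) holds because $d\ge L$, and (4) gives $60a/w\le\eta d$. By Proposition 3 with $N=1$, on $\mathcal E$ at most one third of the spikes are recovered. Averaging over $(j,u)$, some fixed spike is recovered with probability at most $1/3+o(1)$. Hence
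$$\operatorname{err}(\hat f)\ge a/100\ge c\min\big\{n^{-\frac{2m-1}{4m+2}},(d^2/n)^{\frac{2m-1}{4m}}\big\}.$$

**Arbitrary norm penalties.** Take $\eta=1/12$ and $k=\lceil(n/\sqrt L)^{2/(4m+1)}\rceil$. Then (3) holds and $k^{-2m}\le\sqrt{kL}/n$. Suppose for a contradiction that $\operatorname{err}(\hat f)<a/100$.

Let $\mathbb P_0$ be the law of the data when $f^*=0$. Let $B_j$ be the set of data for which the estimator has sup-norm above $a/100$ or loads $j$. By Proposition 1 and (4),
$$\frac1d\sum_j\mathbb P_0(B_j)\le\frac1n+\mathbb P(\mathcal E^c)+\frac{(kL)^{1/4}}d\le n^{-c_1}.$$
Here $c_1>0$ depends only on $m$, because $k^{1/4}\le Cn^{1/(8m+2)}$ and $d\ge n^{1/(4m+2)}$. Fix $j$ with $\mathbb P_0(B_j)\le n^{-c_1}$. Then fix $u$ such that $(j,u)$ is atypical with probability at most $1/4+o(1)$.

Write $Q=Q_{j,\kappa}$ and $\theta=3b^2/w^2$. Using the same design and noise, define
$$y=f_{j,u}+\varepsilon,\qquad \tilde y=\varepsilon+\theta Q\varepsilon .$$
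Let $\hat f$ and $\tilde f$ be the corresponding outputs. Given the design, $\tilde y$ is Gaussian with covariance $(I+\theta Q)^2$. The divergence of the law of $(X,\tilde y)$ from $\mathbb P_0$ is
$$\frac\kappa2\big[(1+\theta)^2-1-2\log(1+\theta)\big]\le\kappa\theta^2=\frac{9b^4n^2}{\kappa}\le\frac{9c_0^4L}{\eta}.$$
For $c_0$ small enough, (T5) gives $\mathbb P((X,\tilde y)\in B_j)\le1/4$.

With positive probability, therefore, $\mathcal E$ holds, $(j,u)$ is typical, $\hat f$ recovers the spike, and $(X,\tilde y)\notin B_j$. Consider such an outcome.

Compare $\hat f$ and $\tilde f$ in the objective (1), once for each response, and add the two inequalities. The penalties cancel, leaving $\langle\tilde y-y,\tilde f-\hat f\rangle\ge0$. Equivalently,
$$\theta\,\langle Q\varepsilon,\hat f-\tilde f\rangle\le\langle f_{j,u},\hat f-\tilde f\rangle .$$
By Proposition 2, (E2), and $\|Q\tilde f\|_n<w/10$, the left side is at least
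$$\theta\,(0.9w)(0.9w-0.2w-0.1w)=1.62\,b^2 .$$
By (E3), the right side is at most
$$1.1b^2+\frac{2b}{\sqrt k}\big(\|\hat f-f_{j,u}\|_\infty+\|\tilde f\|_\infty\big)\le1.14\,b^2 .$$
This is a contradiction. Hence $\mathcal R_{\rm pen}\ge a/100\ge c(\sqrt L/n)^{(2m-1)/(4m+1)}$.

**All estimators.** Take $k=\lceil(n/L)^{1/(2m)}\rceil$ and compare $0$ with $f_{1,1}$. Condition (3) is not needed here. The divergence is $nb^2/2\le c_0^2L/2$, and $\|f_{1,1}\|_\infty\ge a$.

If $\operatorname{err}(\hat f)<a/3$, the event $\{\|\hat f\|_\infty>a/2\}$ has probability at most $1/n$ under $0$ and at least $1-1/n$ under $f_{1,1}$. This contradicts (T5). ∎

## EC.8. Proof of Theorem 3

Let $k$ be any integer in $[n^{1/(2m+1)},3n^{1/(2m+1)}]$. We show that, with probability at least $1-3\eta-o(1)$, a uniformly random spike is recovered by no choice of $(\rho,\lambda)$. The theorem follows by taking $3\eta<\delta$ and averaging.

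The pair $(0,0)$ gives zero residual, so by (EC.3) it recovers nothing on $\mathcal E$. For any other pair, the vector $v$ of null fitted values minimizes $\|\varepsilon-v\|_n^2+\mathsf N(v)$, where $\mathsf N$ is the norm
$$\mathsf N(v)=\min_{\sum_jv_j=v}\sum_j\big(\rho\langle v_j,K_j^{-1}v_j\rangle^{1/2}+\lambda\|v_j\|_n\big).$$
Optimality gives $2\langle\varepsilon-v,z\rangle\le\mathsf N(z)$ for all $z$, with equality at $z=v$.

Suppose that two such norms satisfy $\mathsf N\le(1+\zeta)\mathsf N'$, and let $v,v'$ be their null fits. Then
$$\langle\varepsilon-v,v'\rangle\le(1+\zeta)\langle\varepsilon-v',v'\rangle,$$
so $\|v'\|_n^2-\langle v,v'\rangle\le\zeta\|\varepsilon\|_n\|v'\|_n$. It follows that
$$\|v-v'\|_n^2\le\|v\|_n^2-\|v'\|_n^2+2\zeta\|\varepsilon\|_n\|v'\|_n . \tag{EC.6}$$
We take $\zeta=w^2/(440a)$, which is of order $n^{-1/2}$.

W.o.p., the points of each column are at least $n^{-C}$ apart and at least that far from the endpoints. Interpolating with disjoint mean-zero bumps then shows that the eigenvalues of every $K_j$ lie in $[n^{-C'},C']$.

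Divide the ratios $\lambda/\rho\in[0,\infty]$ into geometric bins of ratio $1+\zeta$ between $n^{-C''}$ and $n^{C''}$, together with two end bins. For large $C''$, in each end bin one of the two terms of the penalty is at most $\zeta$ times the other. Hence, within any bin, each norm lies between $R\,\mathsf N_0$ and $(1+\zeta)R\,\mathsf N_0$ for a common norm $\mathsf N_0$ and some scalar $R$. Any two norms in a bin therefore satisfy the hypothesis of (EC.6) in one order or the other. There are $O(L\sqrt n)$ bins.

Within each bin, group the null fits of norm at most $a$ by the value of $\|v\|_n^2$, using intervals of length $w^2/200$. This requires $O(1+a^2/w^2)=O(k)$ groups. By (EC.6) and $\|\varepsilon\|_n\le1.1$, each group has diameter at most $w/10$.

Thus $N=O(Lk\sqrt n)$. Since $k\le3n^{1/4}$,
$$Na/w=O(Lk^{3/2}\sqrt n)=O(Ln^{7/8})=o(d).$$
Proposition 3 completes the proof. ∎

## EC.9. Proof of the Upper Bounds in Theorems 1 and 2

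In this section $p$ is chosen separately for each estimator, and $\nu=p^{-2m}$. All bounds hold w.o.p., uniformly over $f^*\in\mathcal F_s$.

For a set $S$ of coordinates, let $R_Sz$ minimize $\|z-g\|_n^2+\nu\sum_{j\in S}\|g_j\|_{\mathcal H}^2$ over $g=\sum_{j\in S}g_j$. Its fitted values are $H_Sz$, where
$$H_S=K_S(K_S+\nu I)^{-1},\qquad K_S=\sum_{j\in S}K_j .$$
The minimum value is $\langle z,(I-H_S)z\rangle$. Writing $[g]^2=\|g\|_n^2+\nu\sum_j\|g_j\|_{\mathcal H}^2$, we also have
$$\langle z,H_Sz\rangle=\sup_g\langle z,g\rangle^2/[g]^2 . \tag{EC.7}$$

Suppose that $|S|\sqrt{pL/n}\to0$. Lemma EC.1(a) and (EC.1) give
$$\tfrac12\sum_j\|g_j\|_{(p)}^2\le[g]^2\le2\sum_j\|g_j\|_{(p)}^2,\qquad \|g_j\|_\infty\le C\sqrt p\,[g]. \tag{EC.8}$$
Applying (EC.7) to the standard basis vectors shows that $\operatorname{tr}H_S\le Cp$ when $|S|\le s$.

The value $(R_S\varepsilon)_j(x)$ equals $\langle\varepsilon,\xi\rangle$, where $\xi$ represents $g\mapsto g_j(x)$ in the norm $[\cdot]$. By (EC.8), its conditional variance is at most $Cp/n$. The function $(R_S\varepsilon)_j$ has Lipschitz constant at most $Cp^m\|\varepsilon\|_n$. A union bound over a polynomial grid therefore gives
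$$\|R_S\varepsilon\|_\infty\le C|S|\sqrt{pL/n}. \tag{EC.9}$$

**Double penalization.** Take $p=n^{1/(2m+1)}$, $\lambda=C_1\sqrt\nu$, and $\rho=C_1\nu$. By (T3), $\langle\varepsilon,H_{\{j\}}\varepsilon\rangle\le Cp/n=C\nu$. For large $C_1$, (EC.7) then gives
$$4|\langle\varepsilon,g(X_j)\rangle|\le\lambda\|g\|_n+\rho\|g\|_{\mathcal H}\quad\text{for all } j \text{ and } g .$$

Let $e=\hat f-f^*$, and let $S^*$ be the support of $f^*$. Comparing $\hat f$ with $f^*$ in (1) and using the triangle inequality,
$$\|e\|_n^2+\tfrac12\mathsf P_{\rho,\lambda}(e)\le2\lambda\sum_{j\in S^*}\|e_j\|_n+2s\rho .$$
Put $Y^2=\sum_j\|e_j\|_2^2$ and $Z=\sum_j\|e_j\|_{(p)}$. By Lemma EC.1(a),
$$\|e\|_n^2\ge Y^2-o(1)Z^2,\qquad \mathsf P_{\rho,\lambda}(e)\ge c\sqrt\nu Z,\qquad \sum_{j\in S^*}\|e_j\|_n\le\sqrt s\,Y+o(1)Z .$$
Dropping $\|e\|_n^2$ from the comparison first gives $Z\le C(Y+\sqrt\nu)$. Keeping it then gives
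$$Y^2\le C\sqrt\nu(Y+\sqrt\nu)+o(1)(Y+\sqrt\nu)^2 .$$
Hence $Z\le C\sqrt\nu$. By (EC.1), $\|e\|_\infty\le C\sqrt{p\nu}=Cn^{-(2m-1)/(4m+2)}$.

**Ridge regression for Theorem 2.** Take $S=\{1,\ldots,d\}$ and $p=(n/(d^2L))^{1/(2m)}$. Then $d\sqrt{pL/n}=p^{1/2-m}\to0$.

Let $g=R_Sf^*-f^*$ and $Z=\sum_j\|g_j\|_{(p)}$. The normal equations give
$$\langle g,g_j\rangle+\nu\|g_j\|_{\mathcal H}^2=-\nu\langle f_j^*,g_j\rangle_{\mathcal H}.$$
By Lemma EC.1(a), $\|g_j\|_{(p)}\le\sqrt\nu\,\|f_j^*\|_{\mathcal H}+C\sqrt{pL/n}\,Z$. Summing over $j$ yields $Z\le2s\sqrt\nu$. Together with (EC.1) and (EC.9), this gives $\|R_Sy-f^*\|_\infty\le Cp^{1/2-m}$, as required.

**Best-subset kernel ridge.** Take $p=(n/\sqrt L)^{2/(4m+1)}$, so that $\nu=\sqrt{pL}/n\ge L/n$. Let the penalty be $\nu\sum_j\|f_j\|_{\mathcal H}^2$ if at most $s$ components are nonzero, and $\infty$ otherwise. A fit is $R_{\hat S}y$, where $\hat S$ minimizes $\langle y,(I-H_S)y\rangle$ over sets of size $s$.

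We first compare the traces $Z=\operatorname{tr}H_S$. Let $\chi_i$ represent evaluation at the $i$th observation in $\bigoplus_{j\in S}\mathcal H$. Define
$$V=n\nu I+\sum_i\chi_i\otimes\chi_i,\qquad V_i=V-\chi_i\otimes\chi_i,\qquad Z_i=\operatorname{tr}(I-n\nu V_i^{-1}).$$
Then $Z=\operatorname{tr}(I-n\nu V^{-1})$. The Sherman–Morrison formula gives
$$0\le Z-Z_i=\frac{n\nu\langle\chi_i,V_i^{-2}\chi_i\rangle_{\mathcal H}}{1+\langle\chi_i,V_i^{-1}\chi_i\rangle_{\mathcal H}}\le\langle\chi_i,V^{-1}\chi_i\rangle_{\mathcal H}=(H_S)_{ii}\le1 .$$
Thus (T4) applies. The mean $\bar Z=\mathbb EZ$ is the same for all $S$. It is at most $Cp$, because $Z\le Cp$ w.o.p. and $Z\le n$ always. By (T3) and (T4),
$$\langle\varepsilon,H_S\varepsilon\rangle=\bar Z/n+O(\nu)\quad\text{simultaneously for all } S .$$

Put $M_S=\langle f^*,(I-H_S)f^*\rangle$. Given the design, $\langle\varepsilon,(I-H_S)f^*\rangle$ is Gaussian with variance at most $M_S/n$. Hence, uniformly in $S$,
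$$\langle y,(I-H_S)y\rangle=\|\varepsilon\|_n^2-\bar Z/n+M_S+O(\sqrt{M_S\nu}+\nu).$$
A set containing $S^*$ has $M_S\le s\nu$, so $M_{\hat S}\le C\nu$. It follows that
$$[R_{\hat S}f^*-f^*]^2\le2M_{\hat S}+2s\nu\le C\nu .$$
Apply (EC.8) to $\hat S\cup S^*$, and (EC.9) to all sets of size $s$. We obtain
$$\|R_{\hat S}y-f^*\|_\infty\le C\sqrt{p\nu}=C(\sqrt L/n)^{\frac{2m-1}{4m+1}}.$$

**Sup-norm thresholding.** Take $k=\lceil(n/L)^{1/(2m)}\rceil$. Let $\Pi$ be the $L_2$ projection onto piecewise polynomials of degree $\lceil m\rceil$ on $k$ equal intervals, with kernel $\Pi(x,x')$. Standard polynomial approximation gives $\|\Pi g-g\|_\infty\le Ck^{1/2-m}\|g\|_{\mathcal H}$.

Define $\tilde f_j(x)=n^{-1}\sum_iy_i\Pi(x,X_{ij})$. Independence and centering imply $\mathbb E\tilde f_j=\Pi f_j^*$. By Bernstein's inequality, all $O(dk)$ coefficients in the local orthonormal Legendre bases have error at most $C\sqrt{L/n}$. Hence
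$$\max_j\|\tilde f_j-f_j^*\|_\infty\le t:=C_2k^{1/2-m}.$$
Retain only the components with $\|\tilde f_j\|_\infty>t$. This removes every null component, and the total error is at most $2st\le C(L/n)^{(2m-1)/(4m)}$. ∎

## EC.10. Proof of Theorem 4

**Step 1: the tolerances cannot be small.** Suppose both arms have reward $f\in\mathcal F_1$. On the accuracy event, the two estimates in epoch $q$ differ by at most $\epsilon_q/4$. By induction, no arm is eliminated anywhere.

Let $\tilde f_q$ be the estimate of arm 1 that epoch $q$ would produce under uniform randomization on the whole cube. It follows that, for every epoch before the last,
$$\mathbb P\big(\|\tilde f_q-f\|_\infty\le\epsilon_q/8\big)\ge3/4\quad\text{for all } f\in\mathcal F_1 . \tag{EC.10}$$

Suppose first that $\tau_q\ge\sqrt T$. With probability $1-o(1)$, the sample size $n$ of arm 1 lies in $[\tau_q/3,\tau_q]$, and then $n\le d\le n^{3A}$. Condition on the assignments and apply Section EC.8 with $\eta=1/12$ and $k=\lceil\tau_q^{1/(2m+1)}\rceil$. A random spike is recovered with probability at most $1/4+o(1)$. Thus (EC.10) forces $\epsilon_q\ge c\tau_q^{-(2m-1)/(4m+2)}$.

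If $\tau_q<\sqrt T$, compare $f=0$ with $f=c\tau_q^{-1/2}(x_1-1/2)$. For small $c$, Pinsker's inequality shows that the two laws of the epoch's data have total variation distance below $1/2$. Thus (EC.10) forces $\epsilon_q\ge c\tau_q^{-1/2}\ge cT^{-1/4}$.

Since $m>3/2$, both cases give
$$\epsilon_q\ge\bar\epsilon:=c_2T^{-(2m-1)/(4m+2)},$$
where $c_2$ does not depend on the tuning.

**Step 2: the instance.** Choose $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le1/2$ that

- is a positive multiple of $x^{1/\alpha}$ near zero;
- is smooth on $(0,1]$, positive on $(0,1/2)$, and negative on $(1/2,1]$;
- satisfies $g'(1/2)<0$.

Such a function exists because $1/\alpha\ge m$ or $\alpha=1$. In $I_\alpha$, arm 2 has reward zero and arm 1 has reward
$$\Delta(x)=g(x_1)+\tfrac12\bar\epsilon\,(1/2-x_1).$$

Since $|\Delta|\ge|g|$, the margin condition holds with exponent $\alpha$. The only ties lie on $x_1=1/2$, where the derivative is bounded away from zero, and each arm is optimal on half of the cube. Since $\bar\epsilon\gg T^{-(2m-1)/(4m)}$, each nearly optimal region in the sense of WZZ is a single slab. Assumptions 5–8 of WZZ therefore hold with constants independent of $T$.

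**Step 3: the regret.** On the slab $x_1\le c\bar\epsilon^{\,\alpha}$ we have $\bar\epsilon/8\le\Delta\le\bar\epsilon/2$. While accuracy holds, the estimated gap there is at most $\bar\epsilon/2+\epsilon_q/4\le\epsilon_q$, so both arms survive.

At each round, accuracy of all earlier epochs has probability at least $3/4$ and is independent of the new covariate. On that event, the inferior arm is pulled with probability $1/2$ whenever the covariate falls in the slab. Each round therefore contributes expected regret at least $c\bar\epsilon^{\,1+\alpha}$. Summing over the $T$ rounds proves the theorem. ∎
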